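\documentclass[letterpaper]{article}
\usepackage[totalwidth=480pt, totalheight=680pt]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm,algpseudocode}
\usepackage[colorlinks=true]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Gittins}{\textnormal{\textsc{Gittins}}}
\newcommand{\Screen}{\textnormal{\textsc{Screen}}}
\newcommand{\Survey}{\textnormal{\textsc{Survey}}}

\title{The Price of the Frontier:\\ A Constant-Factor Policy for Discounted Active Search on Forests}
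\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study active search on a forest whose node labels follow a known Markov random field, with one label counted as negative and all others as positive.
A test reveals one label, and the objective is the expected discounted number of positives found.
Choo et al.\ showed that a Gittins index policy is optimal among policies that start from a fixed root in each tree and then test only neighbors of tested nodes.
We ask how much this frontier constraint costs.
We show that it costs only a constant factor once the roots are replaced by a list of seeds chosen before any test.
In polynomial time, we construct a randomized policy of this kind that earns at least $1/30$ of the value of the best \emph{unconstrained} adaptive policy.
This holds for every discount factor, with no assumption on the degrees or on the sign or strength of the correlations.
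For attractive (ferromagnetic) fields, the guarantee improves to $1/6$.
Conversely, seeded frontier policies can lose a factor arbitrarily close to $2$ on attractive forests, and an unbounded factor if there are two negative labels or the graph has treewidth two.
\end{abstract}

\section{Introduction}

We consider the problem of quickly finding the positive nodes of a graph with correlated labels.
Choo, Pan, Wang, Tambe, van Heerden and Johnson \cite{CPW25} introduced a version called adaptive frontier exploration on graphs (\textsc{AFEG}).
There, each connected component is entered at one prescribed root, and every other test must be adjacent to an earlier one.
On a forest this turns the problem into a branching bandit, which their \Gittins{} policy solves exactly.
Their guarantee compares \Gittins{} with other frontier policies.
Our benchmark is a planner who may test any node at any time.

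\begin{definition}[Discounted active search]
\label{def:search}
An instance consists of a graph $\cG=(V,E)$, a discount factor $\beta\in(0,1)$, and a distribution
\[
\cP(x)\;\propto\;\prod_{v\in V}\psi_v(x_v)\prod_{uv\in E}\psi_{uv}(x_u,x_v)
\]
of labels $X_v\in\{0,\dots,q-1\}$, specified by its nonnegative potentials.
Label $0$ is \emph{negative} and every other label is \emph{positive}.
A policy $\pi$ tests distinct nodes $w_1,w_2,\dots$, sees each label at once, and may randomize or stop early.
Its value is
\[
\val(\pi)=\E\sum_{t}\beta^{t-1}\,\mathbf{1}[X_{w_t}\neq0],
\]
and $\OPT$ is the largest value of any policy.
\end{definition}

With one root per component, the frontier constraint can be arbitrarily costly.
Take a path with $m$ long blocks, separated by long stretches of negative nodes.
The nodes of a block share one label, which is positive with probability $1/m$, independently across blocks.
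A frontier policy reaches only one block in useful time, while an unconstrained policy can sample them all.
For $\beta$ near $1$, the ratio of their values is $\Omega(m)$.

Several starting points are therefore needed.
The question is whether they can be chosen in advance, or whether a good policy must keep jumping across the graph in response to what it sees.

\begin{definition}[Seeded frontier policy]
A policy is a \emph{seeded frontier policy} if it fixes a list of nodes, possibly at random, before its first test, and every test is either of a neighbor of a tested node or of the first untested node on the list.
\end{definition}

Standard tools do not answer this question.
A positive result can raise the value of other tests, so adaptive submodularity \cite{GK11} does not apply.
Tests away from the frontier also destroy the independence on which index policies rely.

\subsection{Motivating application: screening and contact tracing}

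The application behind \textsc{AFEG} is network-based HIV testing.
It is the case $q=2$ of Definition~\ref{def:search}.
In that setting, a seeded frontier policy is a program with a roster of people to approach directly, drawn up in advance, which reaches everybody else by referral.
Recruitment through seeds is already used in practice, and referral networks are naturally forests \cite{KCK26}.
Our main theorem says that, in this model on a forest, the freedom to approach anyone at any time is worth at most a constant factor more.

\subsection{Our contributions}

\paragraph{Contribution 1: Seeded frontier exploration is near-optimal on forests.}
Call $\cP$ \emph{attractive} if its potentials are strictly positive and
$\psi_{uv}(a,b)\psi_{uv}(a',b')\ge\psi_{uv}(a,b')\psi_{uv}(a',b)$ whenever $a<a'$ and $b<b'$.
For $q=2$, these are the ferromagnetic Ising models with arbitrary fields.

\begin{theorem}
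\label{thm:main}
For every instance of Definition~\ref{def:search} in which $\cG$ is a forest, there is a randomized seeded frontier policy $\pi$, computable in polynomial time, with $\val(\pi)\ge\OPT/30$.
If $\cP$ is attractive, there is one with $\val(\pi)\ge\OPT/6$.
\end{theorem}

Even without the requirement that $\pi$ be seeded, we know of no earlier constant-factor approximation for this problem.

\paragraph{Contribution 2: Limits of the result.}
In Section~\ref{sec:limits}, we show that neither constant can be reduced below $2$.
We also show that seeded frontier policies have no constant guarantee on forests with two negative labels, or on attractive binary instances of treewidth two.

\paragraph{Contribution 3: Fixed budgets and graphs with cycles.}
On forests, for $\eps\in(0,1]$ and $B\ge6/\eps$, some seeded frontier policy with $(1+\eps)B$ tests finds an $\Omega(\eps)$ fraction of what any policy finds with $B$ tests.
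With $O(B/\eps)$ tests, the fraction is $1-\eps$.
These two statements are existential; our polynomial-time policy obtains a constant fraction with $O(B\log B)$ tests.
On any graph, given $f$ nodes whose removal leaves a forest, we obtain an unconstrained polynomial-time policy of value at least $\beta^f\OPT/30$.
See Section~\ref{sec:ext}.

\section{Preliminaries and related work}

\textbf{Notation.}
Let $n=|V|$, $\delta=1-\beta$ and $p_{\max}=\max_v\cP(X_v\ne0)$, so that $p_{\max}\le\OPT\le1/\delta$.
For $S\subseteq V$, let $\partial S$ be the set of nodes outside $S$ that are adjacent to $S$.
We call these the \emph{neighbors} of $S$.
If $S$ is connected and $\cG$ is a forest, each neighbor is joined to $S$ by exactly one edge.
Two sets are \emph{separated} if they are disjoint and no edge joins them.
We write $\cP^0_S$ for the law of $X_S$ given $X_{\partial S}=0$, whenever this event has positive probability.
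Running times count arithmetic operations and draws from explicit finite distributions at unit cost.

\paragraph{Markov random fields.}
Given the labels of a set $R$, the components of $\cG-R$ are independent, and the law of each depends only on the labels of its neighbors.
This remains true if $R$ was chosen adaptively from the labels seen.
On forests, conditional marginals can be computed in polynomial time.
If $\cP$ is attractive, then
\begin{equation}
\label{eq:mono}
\cP(X_u\ge a\mid X_R=x)\ \text{ is nondecreasing in $x$, for all $u$, $a$ and $R\not\ni u$}
\end{equation}
by \cite{Hol74,KR80}.
We use \eqref{eq:mono} only for the factor $6$.

\paragraph{Gittins indices and branching bandits.}
A \emph{frontier policy on a rooted forest} may test any root and any child of a tested node.
We use the following result of \cite{CPW25}, which builds on \cite{Wei88,KO03}.

\begin{fact}
\label{fact:gittins}
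On a rooted forest whose trees carry independent Markov random fields, \Gittins{} is an optimal frontier policy and runs in polynomial time.
The same holds when the policy may retire at any time for a lump sum $m\in[0,1/\delta]$.
The optimal value $\Phi_{v,a}(m)$ of the subtrees below $v$, given $X_v=a$, is piecewise linear in $m$ and computable in polynomial time.
\end{fact}

Index policies are also optimal for related models of tracing from a known source \cite{MK21} and of search under tree-shaped order constraints \cite{BFLL20,Zha26}.
In each case the benchmark obeys the same order constraint as the policy.

\paragraph{Active search on graphs.}
Garnett et al.\ \cite{GKX12} formulated Bayesian active search with a fixed budget and showed that limited lookahead can be arbitrarily bad.
Jiang et al.\ \cite{JMC17} proved that no polynomial-time policy has a constant approximation ratio for general priors.
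For the different task of choosing informative observations, Krause and Guestrin \cite{KG09} give exact algorithms on chains, using the fact that an unobserved stretch has only two neighbors.
We obtain the same property on trees by adding branch points to the tested set.
This is a standard device; see, e.g., \cite{CGVZ10}.

\paragraph{Screening and contact tracing.}
Armbruster and Brandeau \cite{AB07} study the best mix of the two in a population-level model.
Ou et al.\ \cite{OSS20} study repeated screening on networks for recurrent diseases.
Kangaslahti et al.\ \cite{KCK26} extend \textsc{AFEG} empirically to graphs that are revealed during testing, and keep the frontier constraint.

\section{A seeded Gittins policy for active search}

Throughout Sections~\ref{sec:reduction}--\ref{sec:policy}, $\cG$ is a forest.
Section~\ref{sec:reduction} bounds $\OPT$ by the value of tracing from a set $A$, plus a term governed by the best index left outside $A$.
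Section~\ref{sec:seeds} shows that either a small $A$ makes this index small, or many separate parts of the graph have a large index.
Section~\ref{sec:policy} combines the two cases.

\subsection{Reduction to frontier exploration}
\label{sec:reduction}

Let $S$ be connected.
A \emph{probe} of $S$ is a frontier policy on $S$, rooted at some $v\in S$, that tests $v$ first and stops immediately if $v$ is negative.
Otherwise it may stop at any time.
Under $\cP^0_S$, let $\mathsf R$ be its expected discounted reward and $\mathsf L=\E\sum_{t\le\tau}\beta^{t-1}$ its expected discounted length, where $\tau$ is its number of tests.
The \emph{index} of $S$ is
\[
g(S)=\max_{\text{probes of }S}\ \mathsf R/\mathsf L\ \in[0,1].
\]
Fact~\ref{fact:gittins} lets us compute $g(S)$ and an optimal probe.
Indeed, the best probe from $v$, followed by retirement with $m$, has value
\[
\max\big\{\mathsf R+(1-\delta\mathsf L)m\big\}
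=\cP^0_S(X_v=0)\,\beta m+\sum_{a\ne0}\cP^0_S(X_v=a)\big(1+\beta\,\Phi_{v,a}(m)\big),
\]
and this equals $m$ exactly when $\delta m$ is the best ratio from $v$.

Now fix sets $H\subseteq A\subseteq V$.
The set $H$ will hold the high-risk nodes, at which even a negative result may be an unusual event worth following up.
A tested node is \emph{open} if it is positive or lies in $H$.
A \emph{cell} is a connected component of the untested nodes.
It is \emph{hot} if it has an open neighbor and \emph{cold} otherwise.
A \emph{region} is a connected set with at most two neighbors, neither of which lies in $H$.

\begin{algorithm}[htb]
\caption{The policy $\Screen(A,H)$.}
\label{alg:screen}
\begin{algorithmic}[1]
\State Test the nodes of $A$ in a fixed order.
\State While some cell has two open neighbors $a$ and $b$, test the inner nodes of the path from $a$ to $b$ in order, until one is negative or none is left.
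\State Root each hot cell at the node adjacent to its unique open neighbor. Run \Gittins{} on this rooted forest, under the posterior distribution.
\end{algorithmic}
\end{algorithm}

\Screen{} is a seeded frontier policy with list $A$.
The next proposition is the main step of the paper.

\begin{proposition}
\label{prop:upper}
Let $H\subseteq A\subseteq V$ and $\lambda\in[0,1]$. The bound
\[
\OPT\;\le\;\beta^{-(|A|+|H|)}\,\val(\Screen(A,H))+\frac{c\lambda}{\delta}
\]
holds in each of the following cases:
\begin{enumerate}[(i)]
\item $c=3$, every component of $\cG-A$ has at most two neighbors, and $g(S)$ is defined and at most $\lambda$ for every region $S$ disjoint from $A$;
\item $c=2$, and $g(S)$ is defined and at most $\lambda$ for every connected set $S$ disjoint from $A$.
\end{enumerate}
\end{proposition}

The idea is that a jump can be replaced by a walk at no cost.
Suppose a policy tests a distant node $w$.
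Walk towards $w$ from a known positive node, stopping at the first negative.
Each positive on the way earns the largest possible reward, so it pays for its own delay.
There is at most one negative, and it takes the place of the test of $w$.
If the walk stops early, the cluster of positives being followed does not contain $w$, and its unexplored part is independent of $w$.
Thus each cluster is, in effect, explored by a frontier policy.
Clusters that meet $A$ are handled optimally by \Gittins{}, and the others earn at most $\lambda$ per test.

\subsection{Choosing the seeds}
\label{sec:seeds}

Let $H=\{v:\cP(X_v\ne0)>1/9\}$.
Then every region $S$ satisfies
\begin{equation}
\label{eq:good}
\cP(X_{\partial S}=0)\ge7/9,
\end{equation}
so its index is defined.
The next lemma adapts the classical duality between packing and hitting subtrees of a tree; cf.\ \cite{Gav72}.

\begin{lemma}
\label{lem:duality}
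For any integer $k>|H|$, one can compute in polynomial time a number $\lambda\in[0,1]$ and a set $A\supseteq H$ that satisfy case (i) of Proposition~\ref{prop:upper}, with $|A|+|H|\le6(k-1)$.
If $\lambda>0$, one also obtains pairwise separated regions $S_1,\dots,S_k$ with $g(S_i)\ge\lambda$.
\end{lemma}

The policy $\Survey(S_1,\dots,S_k)$ visits these regions in order.
For each $S_i$, it tests the root of an optimal probe and then the untested nodes of $\partial S_i$.
If $X_{\partial S_i}=0$, it completes the probe.
Otherwise it moves on.
The roots and the neighbors form a fixed list, so \Survey{} is a seeded frontier policy.

\begin{lemma}
\label{lem:survey}
If $S_1,\dots,S_k$ are pairwise separated regions with $g(S_i)\ge\lambda$, then
\[
\val(\Survey)\ \ge\ \frac29\,(1-\beta^{3k})\,\frac\lambda\delta .
\]
\end{lemma}

Proposition~\ref{prop:upper} and both lemmas are proved in Appendix~\ref{app:proofs}.

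\subsection{The policy and its guarantee}
\label{sec:policy}

\begin{algorithm}[htb]
\caption{The seeded Gittins policy.}
\label{alg:main}
\begin{algorithmic}[1]
\State Let $k$ be the least positive integer with $\beta^k\le0.7$, and let $H=\{v:\cP(X_v\ne0)>1/9\}$.
\State If $|H|\ge k$, test $k$ fixed nodes of $H$ and stop.
\State Obtain $\lambda$, $A$ and, if $\lambda>0$, $S_1,\dots,S_k$ from Lemma~\ref{lem:duality}.
\State If $\lambda=0$, run $\Screen(A,H)$ and stop.
\State Run $\Screen(A,H)$ with probability $0.3$, and $\Survey(S_1,\dots,S_k)$ otherwise.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}, general case]
We analyze Algorithm~\ref{alg:main}.
If $|H|\ge k$, its value is at least $(1-\beta^k)/(9\delta)\ge1/(30\delta)\ge\OPT/30$.

Otherwise, $\beta^{|A|+|H|}\ge\beta^{6(k-1)}\ge0.7^6>1/9$.
Proposition~\ref{prop:upper} gives $\OPT\le9\,\val(\Screen)+3\lambda/\delta$, which settles the case $\lambda=0$.
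If $\lambda>0$, Lemma~\ref{lem:survey} gives $\val(\Survey)\ge\frac29(1-0.7^3)\lambda/\delta\ge\lambda/(7\delta)$.
Hence
\[
\OPT\le9\,\val(\Screen)+21\,\val(\Survey)=30\,\big(0.3\,\val(\Screen)+0.7\,\val(\Survey)\big).\qedhere
\]
\end{proof}

For attractive $\cP$, negative neighbors are the worst case for a probe, so there is no need to test them.
We can then take $H=\emptyset$ and use case (ii).
Appendix~\ref{app:attractive} derives the factor $6$ in this way.

\subsection{Extension to fixed budgets and general graphs}
\label{sec:ext}

Let $\OPT_B$ be the largest expected number of positives that any policy finds with $B$ tests.

\begin{theorem}
\label{thm:budget}
Let $\cG$ be a forest, let $\cP$ be as in Definition~\ref{def:search}, and let $B\ge2$.
\begin{enumerate}[(a)]
\item For every integer $k\ge1$, there exists a seeded frontier policy that makes at most $B+6k$ tests and finds at least $\frac{k}{k+9B}\OPT_B$ positives in expectation.
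\item There is a polynomial-time seeded frontier policy that makes $O(B\log B)$ tests and finds $\Omega(\OPT_B)$ positives in expectation.
\end{enumerate}
\end{theorem}

\begin{corollary}
\label{cor:fvs}
Given any instance of Definition~\ref{def:search} and a set $F$ such that $\cG-F$ is a forest, there is a polynomial-time policy of value at least $\beta^{|F|}\,\OPT/30$.
\end{corollary}

The policy in the corollary chooses its seeds after it has tested $F$.
Both proofs are in Appendix~\ref{app:ext}.

\section{Limits of seeded frontier exploration}
\label{sec:limits}

Define the \emph{price of the frontier} of an instance as $\OPT$ divided by the best value of a seeded frontier policy.
By Theorem~\ref{thm:main}, it is at most $30$ on forests and at most $6$ on attractive forests.

\begin{theorem}
\label{thm:lower}
The supremum of the price of the frontier is
\begin{enumerate}[(a)]
\item at least $2$ over attractive binary instances on forests;
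\item infinite over forests with three labels, if two of the labels earn no reward;
\item infinite over attractive binary instances of treewidth two.
\end{enumerate}
\end{theorem}

In (a), a single test serves both to follow a known case and to look for a new one.
This is the double charge behind $c=2$ in Proposition~\ref{prop:upper}.
In (b) and (c), information reaches a distant node along a route that is unprofitable to walk.
A second negative label carries it in (b), and a few positive paths hidden among many parallel ones carry it in (c).
The constructions are in Appendix~\ref{app:lower}.

\section{Conclusion and discussion}

The frontier constraint makes exact optimization possible on forests.
We showed that, with one negative label and well-chosen seeds, it also gives up only a constant factor against unconstrained search.

\paragraph{Broader impact.}
The analysis suggests choosing seeds by the index of the search they would start, rather than by individual risk alone.
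Policies designed for total yield may leave some groups untested.
If positives instead receive node-dependent rewards in $[1,\rho]$ to express priorities, the same policies keep their guarantees up to a further factor $\rho$.

\paragraph{Limitations.}
We assume that the graph and the distribution are known and that tests are exact.
We report no experiments, and the constants are unlikely to be tight.
We do not know whether the policy of Theorem~\ref{thm:budget}(a) can be computed efficiently.
Finally, Theorem~\ref{thm:lower} limits seeded frontier policies only and is not a computational hardness result.

\appendix
\section{Deferred proof details}
\label{app:proofs}

\subsection{The upper bound on \texorpdfstring{$\OPT$}{OPT}}

We use the following observation repeatedly.
Let $a$ be a neighbor of a cell $D$, and let $u$ be the node of $D$ adjacent to $a$.
When $u$ is tested,
\begin{equation}
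\label{eq:split}
\text{every new cell } D'\subseteq D \text{ satisfies }\ \partial D'\subseteq\{u\}\cup(\partial D\setminus\{a\}).
\end{equation}
In particular, $D'$ has no more neighbors than $D$.

\begin{lemma}
\label{lem:delay}
Lines 1 and 2 of $\Screen(A,H)$ test at most $|A|+|H|$ negative nodes.
\end{lemma}

\begin{proof}
Let $r$ be the number of open nodes of $A$.
Line 1 tests at most $|A|-r+|H|$ negative nodes.

During line 2, delete from $\cG$ all tested nodes that are not open, and count the components that contain an open node of $A$.
This count never decreases and never exceeds $r$.
Every open node is joined to $A$ by a path of open nodes.
A negative node found in line 2 lies outside $H$, so it is deleted.
This separates two open nodes $a$ and $b$ that were in the same component, so the count increases.
Hence line 2 tests at most $r$ negative nodes.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
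Fix an optimal policy $\pi$, which we may take to be deterministic.

\medskip\noindent\textbf{Step 1: An observer who walks.}
We run $\pi$ alongside an observer who reveals additional labels, which $\pi$ does not see.
In this proof, open nodes and cells are defined with respect to the revealed nodes.
The observer begins by carrying out lines 1 and 2 of \Screen{}, revealing a set $R_0$.
Then, whenever $\pi$ tests a node $w$, the observer applies the following rules until $w$ is revealed.
Here $D$ is the current cell of $w$.
\begin{itemize}
\item[(H)] If $D$ is hot, reveal the node of $D$ adjacent to its open neighbor.
\item[(C)] If $D$ is cold, reveal $w$, with one exception. In case (i), if $D$ has two neighbors, reveal instead the node closest to $w$ on the path between them. This node lies in $D$.
\end{itemize}

Two invariants hold throughout.
First, every cell has at most one open neighbor.
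This is true after line 2, rule (H) preserves it by \eqref{eq:split}, and rule (C) reveals a single node in a cell with no open neighbor.
Second, in case (i), every cell has at most two neighbors.
This is true after line 1 by assumption.
Line 2 and rule (H) preserve it by \eqref{eq:split}.
Rule (C) preserves it because, if $D$ has two neighbors, the revealed node separates them.

The neighbors of a cold cell $D$ are negative and outside $H$, and $D$ is disjoint from $A$.
So, in both cases, the labels of $D$ have conditional law $\cP^0_D$, and $g(D)\le\lambda$.

We group the revealed nodes into \emph{traces}.
The \emph{initial trace} starts with the open nodes of $R_0$.
A node revealed by (C) starts a \emph{new trace}.
A node revealed by (H) joins the trace of the open neighbor.

\medskip\noindent\textbf{Step 2: Each trace is a frontier policy.}
Consider a new trace started at a node $v$ of a cold cell $D$.
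Condition on the history just before $v$ is revealed, and root $D$ at $v$.
By induction, the hot cells whose open neighbor belongs to this trace are exactly the full subtrees of $D$ rooted at unrevealed children of its positive nodes.
The neighbors of such a subtree are the parent of its root and some nodes of $\partial D$.
So, each time the trace reveals a further node $u$, the law of $X_u$ given the observer's entire history is its law under $\cP^0_D$ given the label of its parent.

It follows that the trace, stopped by any rule that depends only on the observer's past, is distributed as a randomized probe of $D$ from $v$, provided it reveals $v$.
Namely, let the probe take each action with the conditional probability that the trace takes it, given the trace's own history.
The actions and the labels then have the same conditional laws in both processes.
The probe stops if $v$ is negative, since the trace then has no open node.

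In the same way, given $R_0$ and its labels, the later nodes of the initial trace are distributed as the tests of a randomized frontier policy on the rooted forest in line 3 of \Screen{}.

\medskip\noindent\textbf{Step 3: Charging the tests of $\pi$.}
Consider a step in which $\pi$ tests an unrevealed node $w$.
If its cell is hot, one trace advances by (H) until it reveals $w$ or a negative node.
If $w$ is still unrevealed, its cell is now cold.
A new trace then starts, and advances until it reveals $w$ or a negative node.
If $w$ is unrevealed even then, the exception in (C) was used.
In that event the cell of $w$ is cold and has a single neighbor, so a further new trace reveals $w$.

Thus at most $c$ traces advance in this step.
Each of them reveals either some positives (possibly none) followed by exactly one negative, or only positives, ending with $w$.

Charge the step to every trace that advances in it.
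If $w$ was already revealed and is positive, charge the step to the trace that contains $w$.
Every step is charged at most $c$ times.

Fix a trace, and let $t_1<t_2<\cdots$ be the steps charged to it.
Put $y_j=1$ if $w_{t_j}$ is a positive node of this trace, and $y_j=0$ otherwise.
The discounted reward of $\pi$ is the sum of $\sum_j\beta^{t_j-1}y_j$ over all traces.

Let $z_1,z_2,\ldots\in\{0,1\}$ record which nodes of the trace are positive, in the order in which they are revealed.
For the initial trace, start the sequence with a $1$ for each positive node of $R_0$, and omit the negative nodes of $R_0$.
Let $L(N)$ be the length of this sequence after $N$ charged steps.
We claim that, for every $N$ and every $\gamma\in[0,1]$,
\begin{equation}
\label{eq:path}
\sum_{j\le N}\beta^{j-1}(y_j-\gamma)\ \le\ \sum_{i\le L(N)}\beta^{i-1}(z_i-\gamma).
\end{equation}
A charged step adds one zero to $z$ if $y_j=0$, and none if $y_j=1$.
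Moreover, the ones of $y$ correspond to distinct positive nodes of the trace, each revealed by the end of the step in question.
So, after every charged step, the two sequences have equally many zeros, and $z$ has at least as many ones.
Hence $L(N)\ge N$, and the $r$-th zero of $z$ is in a position no earlier than the $r$-th zero of $y$.
Each side of \eqref{eq:path} equals $1-\gamma$ times the discounted length of its sequence, minus the discounted number of zeros.
This proves the claim.

\medskip\noindent\textbf{Step 4: The initial trace.}
Let $M$ be the number of positive nodes in $R_0$.
Let $W$ be the conditional value of \Gittins{} in line 3, discounted from the start of that line.
Use $t_j\ge j$, then \eqref{eq:path} with $\gamma=0$, and then Step 2 and Fact~\ref{fact:gittins}.
This gives
\[
\E\sum_j\beta^{t_j-1}y_j\ \le\ \E\Big[\sum_{i\le M}\beta^{i-1}+\beta^MW\Big].
\]
By Lemma~\ref{lem:delay}, \Screen{} collects the rewards on the right with a delay of at most $|A|+|H|$ steps.
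So the right side is at most $\beta^{-(|A|+|H|)}\val(\Screen(A,H))$.

\medskip\noindent\textbf{Step 5: The new traces.}
We use the fact that interruptions cannot make an unprofitable bandit profitable, as in Weber's proof of the index theorem \cite{Web92}.
Fix a new trace, started in a cell $D$, and condition on the history just before it starts.
The numbers $\omega_j=\beta^{t_j-j}\in(0,1]$ are nonincreasing.
Each $\omega_j$ is known before the trace reveals anything in step $t_j$.
For $s\in(0,1)$, let $N_s$ be the number of indices $j$ with $\omega_j>s$.
By \eqref{eq:path},
\[
\sum_j\beta^{t_j-1}(y_j-\lambda)
=\int_0^1\sum_{j\le N_s}\beta^{j-1}(y_j-\lambda)\,ds
\ \le\ \int_0^1\sum_{i\le L(N_s)}\beta^{i-1}(z_i-\lambda)\,ds .
\]
For $s\ge\omega_1$, the last sum is empty.
For $s<\omega_1$, Step 2 shows that its expectation is $\mathsf R-\lambda\mathsf L$ for some probe of $D$.
This is at most $0$, because $g(D)\le\lambda$.

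There are at most $n$ new traces.
Summing over them in order of creation, their total expected contribution to the reward of $\pi$ is at most
\[
\lambda\,\E\sum_{\text{new traces}}\ \sum_j\beta^{t_j-1}\ \le\ c\lambda\sum_{t\ge1}\beta^{t-1}=\frac{c\lambda}{\delta}.
\]
Adding the bound of Step 4 completes the proof.
\end{proof}

\subsection{Seed selection}

\begin{proof}[Proof of Lemma~\ref{lem:duality}]
A region is either a component of $\cG$ or is determined by the one or two directed edges that leave it.
So there are $O(n^2)$ regions, and we compute all their indices.
Root each tree of $\cG$, and call the node of a region that is closest to the root its \emph{top}.

For a threshold $\ell$, run the following procedure on the regions with $g(S)>\ell$.
Select a remaining region whose top $t$ is deepest.
Mark $t$ and its parent, if it has one.
Discard every region that contains a marked node, and repeat.
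At the end, every region with $g(S)>\ell$ contains a marked node.

The selected regions are pairwise separated.
To see this, let $S$ have top $t$, and let $S'$ be selected later.
The top of $S'$ is no deeper than $t$, and $t\notin S'$.
Since $S'$ is connected, it contains no descendant of $t$.
It also avoids the parent of $t$, so it is disjoint from $S\cup\partial S$.

Among the thresholds in $\{0\}\cup\{g(S):S\text{ a region}\}$, let $\lambda$ be the smallest for which fewer than $k$ regions are selected.
It exists because nothing is selected at the largest threshold.
If $\lambda>0$, the run at the preceding threshold selects at least $k$ separated regions, each with index at least $\lambda$.

We build $A$ from the run at $\lambda$.
Take $H$ and the marked parents, and close this set under lowest common ancestors within each tree.
This at most doubles its size, giving at most $4(k-1)$ nodes.
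Then add the at most $k-1$ marked tops, one at a time.
The set stays closed: the lowest common ancestor of a top $t$ and a member $a$ is either $t$, or the lowest common ancestor of $a$ and the parent of $t$.
Thus $|A|+|H|\le6(k-1)$, and every region disjoint from $A$ has index at most $\lambda$.

Finally, a component of $\cG-A$ has at most one neighbor above it.
If it had two neighbors below it, their lowest common ancestor would lie in the component, contradicting closure.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:survey}]
Insert idle steps so that each visit spends exactly three steps on the root and the neighbors.
Also ignore the rewards from the neighbors.
Both changes can only lower the value.

Condition on the labels of $\bigcup_i\partial S_i$, a set disjoint from all the regions.
Call $i$ \emph{good} if $X_{\partial S_i}=0$.
The label vectors $X_{S_i}$ are now independent, and for good $i$ the law of $X_{S_i}$ is $\cP^0_{S_i}$.

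Fix a good $i$, and let its probe have reward $\mathsf R$ and length $\mathsf L$, so $\mathsf R\ge\lambda\mathsf L$.
Write $\mathsf R=a(1+\beta r)$, where $a$ is the probability that the root is positive and $r\le1/\delta$ is the expected discounted reward that follows in that event.
The visit to $S_i$ has expected discounted reward and length
\[
\widetilde{\mathsf R}=a(1+\beta^3r)\ge(1-\beta+\beta^3)\,\mathsf R,
\qquad
\widetilde{\mathsf L}=1+\beta+\beta^2+\beta^2(\mathsf L-1)\le(1+\beta+\beta^2)\,\mathsf L .
\]
The first inequality holds because $(1+\beta^3r)/(1+\beta r)$ decreases in $r$ and equals $1-\beta+\beta^3$ at $r=1/\delta$.
Since
\[
7(1-\beta+\beta^3)-2(1+\beta+\beta^2)=\Big(\beta-\frac34\Big)^2\Big(7\beta+\frac{17}2\Big)+\frac{7-6\beta}{32}>0,
\]
we get $\widetilde{\mathsf R}\ge\frac27\lambda\,\widetilde{\mathsf L}$.
The starting time of this visit is independent of $X_{S_i}$.
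Summing over the good visits and removing the conditioning,
\[
\val(\Survey)\ \ge\ \frac{2\lambda}7\ \E\sum_{t\text{ in a good visit}}\beta^{t-1}.
\]
The visits take at least $3k$ steps in total.
If $i$ is not good, its visit takes exactly three steps and is preceded by at least $3(i-1)$ steps.
So the last sum is at least
\[
\sum_{t\le3k}\beta^{t-1}-\sum_{i\text{ not good}}\beta^{3(i-1)}(1+\beta+\beta^2)
=\sum_{i\text{ good}}\beta^{3(i-1)}(1+\beta+\beta^2).
\]
By \eqref{eq:good}, its expectation is at least $\frac79(1-\beta^{3k})/\delta$.
\end{proof}

\subsection{Attractive fields}
\label{app:attractive}

The next lemma is the usual sequential monotone coupling.

\begin{lemma}
\label{lem:thin}
Let $\cP$ be attractive, let $S$ be connected, and condition on any labels of any set of nodes outside $S$.
A policy can run any probe of $S$ by testing the nodes it requests and reporting to it labels $X'_u\le X_u$, so that the reports are distributed as under $\cP^0_S$.
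Consequently, $g(S)\le g(S')$ for all connected sets $S\subseteq S'$.
\end{lemma}

\begin{proof}
Suppose the probe has tested a set $Q$, with true labels $x$ and reports $x'\le x$, and now requests $u$.
The conditional law of $X_u$ is a mixture, over $\xi$, of the laws $\cP(X_u\mid X_Q=x,\,X_{V\setminus S}=\xi)$.
By \eqref{eq:mono}, each of these stochastically dominates
\[
\cP(X_u\mid X_Q=x',\,X_{V\setminus S}=0)=\cP^0_S(X_u\mid X_Q=x').
\]
So, after seeing $X_u$, we can use the quantile coupling to draw a report $X'_u\le X_u$ with the latter law.

For the consequence, condition on $X_{V\setminus S'}=0$.
The simulation is then a probe of $S'$ with the same expected discounted length and at least the same reward.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, attractive case]
Let $k$ be the least positive integer with $\beta^k\le2/5$, and root each tree of $\cG$.
For a threshold $\ell$, start with $A=\emptyset$ and visit the nodes in order of decreasing depth.
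At a node $u$, let $S_u$ be the set of nodes reachable from $u$ by downward paths that avoid $A$.
If $g(S_u)>\ell$, record $S_u$ and add $u$ to $A$.

The recorded sets are disjoint, and there are $|A|$ of them.
If a connected set $S$ is disjoint from the final $A$ and has top $u$, then $S\subseteq S_u$.
Lemma~\ref{lem:thin} then gives $g(S)\le g(S_u)\le\ell$.

At $\ell=1$, nothing is recorded.
Bisection therefore finds $\ell_-<\ell_+$ in $[0,1]$ with $\ell_+-\ell_-\le\delta p_{\max}/72$, such that the run at $\ell_+$ yields a set $A$ with $|A|<k$, and either $\ell_-=0$ or the run at $\ell_-$ records at least $k$ sets.
The number of iterations is polynomial in the input length.

Let $\pi_1=\Screen(A,\emptyset)$.
Let $\pi_2$ run optimal probes of $k$ sets recorded at $\ell_-$, one after another, using Lemma~\ref{lem:thin}.
If $\ell_-=0$, let $\pi_2$ do nothing.
Both are seeded frontier policies.
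Given the past, each probe has expected reward at least $\ell_-$ times its expected discounted length.
The probes make at least $k$ tests in total, so
\[
\val(\pi_2)\ge\frac{\ell_-(1-\beta^k)}{\delta}\ge\frac{3\ell_-}{5\delta}.
\]
We have $\beta^{|A|}\ge2/5$ and $p_{\max}\le\OPT$.
Case (ii) of Proposition~\ref{prop:upper} now gives
\[
\OPT\le\frac52\,\val(\pi_1)+\frac{2\ell_+}\delta\le\frac52\,\val(\pi_1)+\frac{10}3\,\val(\pi_2)+\frac{\OPT}{36}.
\]
Rearranging, $\OPT\le6\big(\frac37\val(\pi_1)+\frac47\val(\pi_2)\big)$.
So we run $\pi_1$ with probability $3/7$ and $\pi_2$ otherwise.
\end{proof}

\subsection{Fixed budgets and general graphs}
\label{app:ext}

\begin{proof}[Proof of Theorem~\ref{thm:budget}]
(a) Let $H$ be as in Section~\ref{sec:seeds}.
If $|H|\ge k$, testing $k$ nodes of $H$ finds at least $k/9\ge\frac k{9B}\OPT_B$ positives in expectation.

Otherwise, redefine $g(S)$ as the largest ratio of expected positives to expected tests among probes of $S$ with at most $B$ tests.
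Apart from the running time, the proof of Lemma~\ref{lem:duality} applies to any assignment of numbers in $[0,1]$ to the regions.
It yields $\lambda$, $A$ and, if $\lambda>0$, regions $S_1,\dots,S_k$.

Apply Steps 1--3 in the proof of Proposition~\ref{prop:upper} to an optimal policy with $B$ tests.
Consider a trace with $N\le B$ charged steps, and cut its sequence $z$ to length $L'=\min\{L(N),B\}$.
Then $L'\ge N$, and the cut sequence has no more zeros than $y$.
Hence, for $\gamma\in[0,1]$,
\[
\sum_{j\le N}(y_j-\gamma)\le\sum_{i\le L'}(z_i-\gamma).
\]
For a new trace, take $\gamma=\lambda$.
By Step 2, the right side has nonpositive expectation, so the new traces contribute at most $3\lambda B$ in total.

For the initial trace, take $\gamma=0$.
Let $\pi_1$ carry out lines 1 and 2 of \Screen{} and then follow the frontier policy given by Step 2, stopping after at most $B+6k$ tests in all.
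By Lemma~\ref{lem:delay}, these tests cover the first $L'$ entries of $z$.
If $U_1$ is the expected number of positives found by $\pi_1$, then $\OPT_B\le U_1+3\lambda B$.
This settles the case $\lambda=0$.

For $\lambda>0$, run \Survey{}, counting idle steps as in the proof of Lemma~\ref{lem:survey}, and begin no new visit once $3k$ steps have elapsed.
The total number of steps lies between $3k$ and $3k+B+1\le B+6k$.
A good visit adds two steps to a probe, so it finds at least $\lambda/3$ expected positives per expected step.
By \eqref{eq:good}, the other visits take at most $2k/3$ steps in expectation.
The expected number of positives found is therefore $U_2\ge\frac\lambda3\cdot\frac{7k}3$.
So $\OPT_B\le U_1+\frac{27B}{7k}U_2$, and the better of the two policies proves the claim.

(b) Run Algorithm~\ref{alg:main} with $\beta=1-1/B$.
For this discount factor, $\OPT\ge\beta^{B-1}\OPT_B\ge\OPT_B/e$.
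Once its random choices are fixed, a policy tests a fixed sequence of nodes until it sees a positive.
So its $t$-th test is positive with probability at most $tp_{\max}\le t\,\OPT$.
The tests after time $T$ thus contribute at most
\[
\OPT\sum_{t>T}t\beta^{t-1}=\OPT\cdot\beta^T(TB+B^2).
\]
For a suitable $T=O(B\log B)$, this is at most $\OPT/60$.
The first $T$ tests then find at least $\OPT/60\ge\OPT_B/(60e)$ positives in expectation.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fvs}]
Let $M$ be the number of positives in $F$.
Let $\OPT'$ be the optimum on the forest $\cG-F$ under the conditional law given $X_F$.
Given $X_F$, the tests that any policy makes outside $F$ form a policy for this forest instance, and omitting the tests in $F$ only moves them earlier.
So $\OPT\le\E[M+\OPT']$.
Testing $F$ and then applying Theorem~\ref{thm:main} earns at least $\beta^{|F|}\,\E[M+\OPT'/30]$.
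\end{proof}

\subsection{Lower bounds}
\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $p\in(0,1)$ and an integer $m$.
Let $\delta\to0$, with $\theta=\delta^{3/2}$ and $N=\lceil\delta^{-2}\rceil$.
Each construction has $m$ independent components.
A component consists of a \emph{hub}, positive with probability $p$, and $N$ attached \emph{arms} that are independent given the hub.
Each arm ends in a \emph{prize}, which is a path of $N$ nodes sharing one label.
Let $\rho$ be the probability that a prize is positive given that its hub is positive.
We will always have $\theta\le\rho\le2\theta$.

An unconstrained policy can test all hubs, then test one prize node in each arm of a positive hub, and exhaust the first positive prize it finds.
Therefore
\begin{equation}
\label{eq:lowopt}
\OPT\ \ge\ \beta^m\big(1-(1-p)^m\big)\sum_{t=1}^N\rho\,\big(\beta(1-\rho)\big)^{t-1}\,\frac{1-\beta^N}\delta
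=\big(1-(1-p)^m-o(1)\big)\frac\rho{\delta^2}.
\end{equation}
Now consider a seeded frontier policy.
By averaging, we may assume that its list is deterministic.
The $j$-th entry of the list cannot be used as a seed before step $j$.
Let $T$ be the first step at which the policy finds a positive node that is not a hub, with $T=\infty$ if there is none.
Its value is at most
\begin{equation}
\label{eq:lowseed}
m+\E[\beta^{T-1}]/\delta,\qquad\text{where }m=o(\theta/\delta^2).
\end{equation}

\noindent\textbf{Part (a).}
Join each prize to its hub by an inner path of $N$ nodes sharing one label.
The inner path is positive with probability $\theta$ if the hub is positive, and is negative otherwise.
The prize is positive if the inner path is, and otherwise is positive with probability $\theta$.
Thus $\rho=2\theta-\theta^2$.

Condition on the labels of the hubs.
Call a test \emph{special} if it is the first test in its arm, it is of a prize node, and the hub is positive.
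As long as all tests in arms have been negative, a further test in an arm is positive with probability at most $\theta$, or at most $2\theta$ if it is special.
A special test is not adjacent to a tested node, so it uses an entry of the list.
The hub of any fixed entry is positive with probability $p$.
Hence $\E[\beta^{T-1}]\le(1+p)\theta/\delta$.

By \eqref{eq:lowopt} and \eqref{eq:lowseed}, the price of the frontier is at least $2(1-(1-p)^m)/(1+p)-o(1)$.
Let $m\to\infty$ and then $p\to0$.

\medskip\noindent\textbf{Parts (b) and (c).}
For (b), use two unrewarded labels $0$ and $0'$.
Join each prize to its hub by a \emph{connector} path of $N$ nodes, all labeled $0'$ if the hub is positive and $0$ otherwise.
The prize is positive with probability $\theta$ after $0'$, and never after $0$.

For (c), use binary labels.
Join the first node of each prize to its hub by $K$ parallel connector paths of $N$ nodes each.
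The nodes of a connector share one label.
A positive connector has weight $a=\delta\theta$, and is allowed only if both the hub and the prize are positive.
A positive prize has weight $b=\frac\theta{1-\theta}(1+a)^{-K}$, and negative labels have weight $1$.
Choose $K$ so that $b\le\delta\theta$, and choose the weight of a positive hub so that it is positive with probability $p$.
All constraints involve adjacent pairs, and the graph has treewidth two.
Summing over the connectors shows that the prize is positive with probability $\theta$ given a positive hub, and at most $b$ given a negative hub.

In both constructions $\rho=\theta$, and each prize is positive with probability at most $(p+\delta)\theta$.
We bound $\E[\beta^{T-1}]$ in three parts.
\begin{itemize}
\item The event $T>N$ contributes at most $\beta^N$.
\item Given all hub and prize labels, an untested connector is positive with probability at most $\delta\theta$, independently of the others. So the event that test $T$ is on a connector contributes at most $\theta$.
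\item If $T\le N$ and test $T$ is on a prize, the policy has not had time to cross a connector from the hub. It has therefore used a seed in that arm by step $T$. This contributes at most $\sum_j\beta^{j-1}(p+\delta)\theta$.
\end{itemize}
Thus $\E[\beta^{T-1}]\le(p+o(1))\theta/\delta$.
The price of the frontier is at least $(1-(1-p)^m)/p-o(1)$, which is unbounded as $m\to\infty$ and $p\to0$.

\medskip\noindent\textbf{Strict positivity.}
In (a) and (c), the node potentials are positive.
Every edge potential is a $2\times2$ table with a positive diagonal and at least one zero off the diagonal.
Replacing the zeros by a small $\eta>0$ makes $\cP$ attractive.
As $\eta\to0$, the distribution converges in total variation, so the values of all policies converge uniformly.
The bounds therefore carry over.
\end{proof}

\end{document}
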